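# A Multiscale Extragradient-Type Method for Pseudomonotone Variational Inequalities with Inexact Operator Values: Strong Convergence, and Optimal Stability under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wairojjana et al. proved that a viscosity extragradient method converges strongly for solvable variational inequalities with a pseudomonotone, Lipschitz and sequentially weakly continuous operator that is evaluated exactly. We give a multiscale method that converges under the same hypotheses, also without knowledge of the Lipschitz constant, and that tolerates arbitrary errors of size $\delta$ in the operator values. For solvable problems with a pseudomonotone, Hölder continuous operator, it reaches a residual $O(\delta\log(1/\delta))$. If a Hölder error bound with known exponent $1/q$ also holds, it approximates the viscosity solution in norm within $O(\delta^{1/(2q+1)})$, using polynomially many evaluations. In infinite dimensions, no method with finitely many evaluations has a better worst-case order, even for monotone operators. If pseudomonotonicity is weakened to the Minty inequality at the solutions, no such method can guarantee an order better than $\delta^{1/(4q-1)}$.

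**Keywords:** pseudomonotone mapping; extragradient method; strong convergence; inexact data; iterative regularization; Hilbert spaces

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal F:\mathcal K\to\mathcal E$. We study the problem

$$\text{find } u\in\mathcal K \text{ such that } \langle \mathcal F(u),y-u\rangle\ge 0\quad \forall y\in\mathcal K. \tag{1}$$

Its solution set is denoted by $S$. The following conditions will be used.

**(B1)** $S\ne\emptyset$.

**(B2)** $\mathcal F$ is pseudomonotone: for $x,y\in\mathcal K$, $\langle\mathcal F(x),y-x\rangle\ge0$ implies $\langle\mathcal F(y),y-x\rangle\ge0$.

**(B3)** For some $\nu\in(0,1]$, $\mathcal F$ is $\nu$-Hölder continuous on bounded subsets of $\mathcal K$.

**(B4)** $\mathcal F$ is sequentially weakly continuous on $\mathcal K$.

Fix a contraction $f:\mathcal E\to\mathcal E$ with constant $\rho\in[0,1)$. Under (B1)–(B3) there is a unique point

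$$u^*=P_S(f(u^*)),\tag{2}$$

which we call the *viscosity solution*. For $f=0$ it is the solution of least norm.

Korpelevich [2] introduced the extragradient method for (1), and Censor, Gibali and Reich [3] replaced its second projection by a projection onto a half-space. Wairojjana et al. [1] combined this scheme with Moudafi's viscosity step [4]:

$$\begin{cases}v_n=P_{\mathcal K}[u_n-\zeta_n\mathcal F(u_n)],\\ w_n=P_{\mathcal E_n}[u_n-\zeta_n\mathcal F(v_n)],\\ u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)w_n.\end{cases}\tag{3}$$

Here $\mathcal E_n\supset\mathcal K$ is a half-space and $\zeta_n$ is self-adaptive. Their main theorem gives $u_n\to u^*$ for Lipschitz operators satisfying (B1), (B2) and (B4), provided that $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Later work treats non-Lipschitz and quasimonotone operators [5], norm rates for Halpern iterations under Hölder error bounds [6], and complexity bounds for selecting a solution of a monotone problem [7,8].

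The theorem of [1] requires exact values of $\mathcal F$. Anchored methods are known to tolerate errors that are summable or of order $o(\gamma_n)$ [9,10], but such statements do not determine the accuracy attainable at a fixed error level $\delta$. For monotone operators this is the subject of regularization theory [11,12], whose estimates consist of a noise term $\delta/r$ and an approximation term that vanishes with the regularization parameter $r$. That theory rests on the strong monotonicity of $\mathcal F+rI$. Under (B2), this sum need not even be pseudomonotone; see [13] for Tikhonov's method in this setting.

The basic estimate for (3) uses pseudomonotonicity through the Minty inequality

$$\langle\mathcal F(y),y-u\rangle\ge0\qquad\forall y\in\mathcal K,\ u\in S.\tag{4}$$

At a point with residual $r$, it decreases the squared distance to $u^*$ by an amount of order $r^2$. An error in $\mathcal F$ adds a term of order $\delta\|u_n-u^*\|$. At unit distance from $u^*$, the estimate therefore gives nothing once $r$ falls below $\sqrt\delta$.

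We construct a method that passes this threshold. Errors in $\mathcal F$ may be adversarial, while $f$ and $P_{\mathcal K}$ are exact. The results are as follows.

1. Under (B1)–(B4), the method converges strongly to $u^*$ when its parameters vanish as in Theorem 1 and the errors satisfy the explicit condition (12). Exact data always satisfy that condition, so the conclusion of [1] is recovered.
2. Under (B1)–(B3), at a small fixed error level $\delta$, it satisfies an estimate with the noise term $\delta/r$ of the monotone theory and reaches a residual $O(\delta\log(1/\delta))$ (Corollary 1).
3. If a Hölder error bound with known exponent $1/q$ is added, it reaches $\|u_N-u^*\|=O(\delta^{1/(2q+1)})$ at polynomial cost (Theorem 2).
4. In infinite dimensions, this order is worst-case optimal among methods that use finitely many evaluations. For $q>1$, it is unattainable if (B2) is weakened to (4) (Theorem 3).

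We know of no earlier method with the guarantees in items 2 and 3 for pseudomonotone operators. We claim no novelty for the rate with exact data.

The proof uses the known fact that the restriction of (1) to a ball has its own Minty point (compare [14,15]). We show that these local points prevent cancellation when separating directions are averaged. Recursive averaging over nested balls then deepens a cut while multiplying its angular error by only a constant.

The other ingredients come from earlier work. The basic cut is of the type used in [16,17], and the averaging step is Zinkevich's online gradient method [18]. Subproblems on balls [19] and recursive regularization [20,21] are related devices for convex and monotone problems.

Section 2 collects auxiliary facts. Section 3 presents the method and its analysis. Section 4 gives the examples that prove optimality.

## 2. Preliminaries

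We write $B(y,s)$ for the closed ball, $d_{\mathcal K}$ for the distance to $\mathcal K$, and $N_{\mathcal K}(v)$ for the normal cone. The *residual* of $v\in\mathcal K$ is

$$\operatorname{res}(v)=\operatorname{dist}\big(0,\mathcal F(v)+N_{\mathcal K}(v)\big).$$

It vanishes exactly on $S$. A *$\delta$-evaluation* at $z\in\mathcal K$ is any vector within distance $\delta$ of $\mathcal F(z)$. Different calls at the same point may return different vectors.

**Lemma 1** ([22,23]). *The projection $P_{\mathcal K}$ is nonexpansive and has the following properties.*

(i) *$x-P_{\mathcal K}x\in N_{\mathcal K}(P_{\mathcal K}x)$ for all $x\in\mathcal E$.*

(ii) *$\|p-P_{\mathcal K}(p-2h)\|\le2\|p-P_{\mathcal K}(p-h)\|$ for all $p\in\mathcal K$ and $h\in\mathcal E$.*

To check (ii), put $x=p-P_{\mathcal K}(p-h)$ and $x'=p-P_{\mathcal K}(p-2h)$. Part (i) and the monotonicity of $N_{\mathcal K}$ give $\langle2x-x',x'-x\rangle\ge0$. Hence $(\|x'\|-\|x\|)(\|x'\|-2\|x\|)\le0$.

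**Lemma 2** ([24]). *If $\mathcal F$ is continuous and pseudomonotone, then $u\in\mathcal K$ solves (1) if and only if $\langle\mathcal F(y),y-u\rangle\ge0$ for all $y\in\mathcal K$. In particular, $S$ is closed and convex.*

**Lemma 3** ([9]). *Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-\tau_n)\chi_n+\tau_nA_n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $A_n\to0$. Then $\chi_n\to0$.*

**Lemma 4** ([18]). *Let $a>0$, and let $g_1,\dots,g_T$ be unit vectors with mean $\bar g$. Put $y_1=y$ and $y_{i+1}=P_{B(y,a)}(y_i-aT^{-1/2}g_i)$. Then*

$$\frac1T\sum_{i=1}^T\langle g_i,y_i-y\rangle\le\frac a{\sqrt T}-a\|\bar g\|.$$

**Proof.** For $x\in B(y,a)$,

$$\|y_{i+1}-x\|^2\le\|y_i-x\|^2-2aT^{-1/2}\langle g_i,y_i-x\rangle+a^2/T.$$

Summation gives $T^{-1}\sum_i\langle g_i,y_i-y\rangle\le a/\sqrt T+\langle\bar g,x-y\rangle$. Minimize over $x$. □

**Lemma 5** ([25]). *There is a Lipschitz map from the closed unit ball of $\ell^2$ onto its unit sphere that fixes every point of the sphere.*

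We call $w\in\mathcal E$ *admissible* for a closed ball $B$ if

$$d_{\mathcal K}(w)\le d_{\mathcal K}(z)\quad\forall z\in B,\qquad \langle\mathcal F(z),z-w\rangle\ge0\quad\forall z\in B\cap\mathcal K.\tag{5}$$

Such a point is admissible for every ball contained in $B$. Under (B2), a solution of (1) is admissible for every ball.

**Lemma 6.** *Under (B2) and (B3), every closed ball $B$ contains a point admissible for $B$.*

**Proof.** If $B\cap\mathcal K=\emptyset$, take a minimizer of the continuous convex function $d_{\mathcal K}$ on the weakly compact set $B$.

Otherwise, consider the weakly compact sets

$$M_z=\{w\in B\cap\mathcal K:\langle\mathcal F(z),z-w\rangle\ge0\},\qquad z\in B\cap\mathcal K.$$

Let $Q$ be the convex hull of $z_1,\dots,z_k\in B\cap\mathcal K$. Brouwer's theorem gives $w\in Q$ with $w=P_Q(w-\mathcal F(w))$. Then $\langle\mathcal F(w),z_i-w\rangle\ge0$, so $w\in M_{z_i}$ for all $i$ by (B2). The sets $M_z$ thus have the finite intersection property, and any point of their intersection satisfies (5). □

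## 3. Main Results

The method calls a recursive procedure that looks for a direction separating a given point from $S$. The procedure either returns a unit vector or issues one of two signals, *accept* or *reject*. A signal ends all pending recursive calls.

---

**Procedure Cut.** The parameters are $r,\zeta>0$, an integer depth $m\ge1$ and a ratio $t\ge2$. Put

$$\sigma=\zeta r,\qquad s_j=2\sigma t^j,\qquad T=\lceil(50mt)^2\rceil.$$

**$\mathrm{Cut}_0(y)$:**

(a) Let $p=P_{\mathcal K}y$. If $\|y-p\|\ge\sigma/5$, return $(y-p)/\|y-p\|$.

(b) Obtain an evaluation $F_p$ at $p$. Let $\lambda$ be the first of $\zeta,\zeta/2,\zeta/4,\dots$ for which $v=P_{\mathcal K}(p-\lambda F_p)$ satisfies $\|v-p\|\le\sigma$. Obtain an evaluation $F_v$ at $v$.

(c) If $\|F_v-F_p\|>r/2$, *reject*. Otherwise, if $\lambda=\zeta$, *accept* the point $v$.

(d) If there was no signal, return $\xi/\|\xi\|$, where $\xi=(p-v)/\lambda+F_v-F_p$.

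**$\mathrm{Cut}_j(y)$, for $1\le j\le m$:** Put $a=s_j-s_{j-1}$ and $y_1=y$. For $i=1,\dots,T$, compute

$$g_i=\mathrm{Cut}_{j-1}(y_i),\qquad y_{i+1}=P_{B(y,a)}(y_i-aT^{-1/2}g_i).$$

Return $\bar g/\|\bar g\|$, where $\bar g=T^{-1}\sum_ig_i$.

---

We call $s_m$ the *radius* of the run $\mathrm{Cut}_m(y)$. Lemmas 7 and 8 show that the normalized vectors are nonzero under our hypotheses.

---

**Algorithm 1** (Multiscale viscosity extragradient method).

**Step 0:** Choose $u_0\in\mathcal E$, $\zeta_0>0$, an integer $J\ge1$, numbers $\gamma_n\in(0,1)$ and a nonincreasing sequence $r_n\in(0,1]$. Set $\zeta=\zeta_0$ and $n=0$.

**Step 1:** For $k=1,2,\dots$, run $\mathrm{Cut}_m(u_n)$ with

$$r=r_n,\qquad m=\min\{k,J\},\qquad t=2^{k/m},$$

until a signal occurs. Run $k$ has radius $2^{k+1}\zeta r_n$. On *reject*, halve $\zeta$ and restart Step 1. On *accept*, call the accepted point $v_n$.

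**Step 2:** If acceptance occurred at $k=1$, put $d_n=0$ and $w_n=u_n$. Otherwise, let $d_n$ be the radius of run $k-1$, let $g$ be the vector it returned, and put

$$w_n=u_n-\tfrac13d_ng.$$

**Step 3:** Put $u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)w_n$. Increase $n$ by one and return to Step 1.

---

The operator is evaluated only on $\mathcal K$, and its Hölder constant is not used.

**Lemma 7.** *Suppose that $\mathrm{Cut}_0(y)$ uses $\delta$-evaluations with $\delta\le r/8$. All evaluation points lie in $B(y,s_0)\cap\mathcal K$, and the following hold.*

(i) *Rejection implies $\|\mathcal F(v)-\mathcal F(p)\|>r/4$, where $\|v-p\|\le\zeta r$.*

(ii) *An accepted point satisfies $\operatorname{res}(v)\le2r$.*

(iii) *A returned vector $g$ satisfies, for every $w$ admissible for $B(y,s_0)$,*

$$\langle g,y-w\rangle\ge\frac{s_0}{10}-\frac{2\delta}r\big(\|y-w\|+s_0\big).\tag{6}$$

**Proof.** The search in (b) ends because $\|v-p\|\le\lambda\|F_p\|$. Both evaluation points are within $6\sigma/5<s_0$ of $y$. Part (i) follows from $r/2-2\delta\ge r/4$.

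Define $\xi$ by the formula in (d). By Lemma 1(i),

$$\xi^*:=(p-v)/\lambda-F_p+\mathcal F(v)\in\mathcal F(v)+N_{\mathcal K}(v),\qquad\|\xi-\xi^*\|\le\delta.$$

On acceptance, $\|\xi^*\|\le r+r/2+\delta\le2r$. This proves (ii).

Suppose that $g$ is returned in (a). Applying (5) to $z=y-\sigma g/5$ gives $d_{\mathcal K}(w)\le\|y-p\|-\sigma/5$. Since $g\in N_{\mathcal K}(p)$ is a unit vector, we also have $\langle g,w-p\rangle\le d_{\mathcal K}(w)$. Therefore $\langle g,y-w\rangle\ge\sigma/5=s_0/10$.

Suppose that $g$ is returned in (d). Then $\lambda\le\zeta/2$, and the trial with $2\lambda$ failed. Lemma 1(ii) gives $\|p-v\|>\sigma/2$, so $\|p-v\|/\lambda>r$. Since $\|F_v-F_p\|\le r/2$, we have $\|\xi\|\ge r/2$, and the angle between $\xi$ and $p-v$ is at most $\pi/6$. Hence

$$\langle g,y-v\rangle\ge\frac{\sqrt3}4\sigma-\frac\sigma5\ge\frac{s_0}{10}.$$

The ball meets $\mathcal K$, so (5) gives $w\in\mathcal K$ and $\langle\xi^*,v-w\rangle\ge0$. Consequently

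$$\langle g,v-w\rangle\ge-\frac{2\delta}r\|v-w\|\ge-\frac{2\delta}r\big(\|y-w\|+s_0\big).$$

Adding the last two displays proves (6). □

The next lemma is the main step. The depth of the cut grows in proportion to $t^m$, while the restriction on the error involves only the product $mt$.

**Lemma 8.** *Assume (B2) and (B3). Suppose that $\mathrm{Cut}_m(y)$ uses $\delta$-evaluations and that*

$$\theta:=200\,\delta/r\quad\text{satisfies}\quad100\,m\,t\,\theta\le1.\tag{7}$$

*Then the run is well defined and makes at most $2(51m)^{2m}(s_m/s_0)^2$ evaluations, all in $B(y,s_m)$. If it returns $g$, then*

$$\langle g,y-u\rangle\ge\frac{s_m}3-\theta\|y-u\|\qquad\forall u\in S.\tag{8}$$

**Proof.** In a call at level $j$, every ball $B(y_i,s_{j-1})$ is contained in $B(y,s_j)$. This locates the evaluations, and their number is at most $2T^m\le2(51mt)^{2m}$.

Put $\varepsilon=1/(50m)$, $\eta_0=1/10$ and $\vartheta_0=2\delta/r$. For $j\ge1$, define

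$$\eta_j=1-2^{-j}-\varepsilon,\qquad c_j=\eta_{j-1}-2\varepsilon,\qquad\vartheta_j=\vartheta_{j-1}/c_j.$$

We have $c_1\ge3/50$ and $c_{j+1}\ge(1-2^{-j})(1-6\varepsilon)$. Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$,

$$c_1\cdots c_m\ge\frac3{50}\cdot\frac14\cdot(1-6m\varepsilon)>\frac1{100}.$$

Thus $\vartheta_j\le\theta$ for $j\le m$, and (7) gives $2t\vartheta_j\le\varepsilon$.

We prove by induction that, for any center $y$, a vector $g$ returned by $\mathrm{Cut}_j(y)$ satisfies

$$\langle g,y-w\rangle\ge\eta_js_j-\vartheta_j\big(\|y-w\|+s_j\big)\tag{9}$$

for all $w$ admissible for $B(y,s_j)$. Condition (7) implies $\delta\le r/8$, so the case $j=0$ is Lemma 7.

Let $j\ge1$, and suppose that no signal occurs. A point $w$ admissible for $B(y,s_j)$ is admissible for each $B(y_i,s_{j-1})$, and

$$\|y_i-w\|+s_{j-1}\le\|y-w\|+s_j.$$

Average the inequalities (9) at level $j-1$ and apply Lemma 4. Since $a/\sqrt T\le\varepsilon s_{j-1}$, we obtain

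$$\langle\bar g,y-w\rangle\ge a\|\bar g\|+(\eta_{j-1}-\varepsilon)s_{j-1}-\vartheta_{j-1}\big(\|y-w\|+s_j\big).\tag{10}$$

First apply (10) to an admissible point lying *inside* $B(y,s_j)$, which exists by Lemma 6. The left side is at most $s_j\|\bar g\|$, and $s_j-a=s_{j-1}$. Therefore

$$\|\bar g\|\ge\eta_{j-1}-\varepsilon-2t\vartheta_{j-1}\ge c_j>0.$$

Now let $w$ be any admissible point, and divide (10) by $\|\bar g\|\in[c_j,1]$. As $\eta_{j-1}>\varepsilon$, this gives

$$\langle g,y-w\rangle\ge s_j\Big(1-\frac{1-\eta_{j-1}+\varepsilon}t\Big)-\vartheta_j\big(\|y-w\|+s_j\big).$$

We have $1-\eta_{j-1}\le2^{1-j}+\varepsilon$ and $t\ge2$, so the first term is at least $\eta_js_j$. This proves (9).

Finally, solutions are admissible, and $\eta_m-\theta\ge\frac12-\frac1{50}-\frac1{200}>\frac13$. Hence (9) implies (8). □

We now fix the notation for the analysis of Algorithm 1. Assume (B1)–(B3), put $\alpha=1-\rho$ and $b=f(u^*)-u^*$, and choose

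$$D\ge\max\{\|u_0-u^*\|,\ 2\|b\|/\alpha,\ \zeta_0\}.$$

Let $\mathcal K_D=\mathcal K\cap B(u^*,9D)$, and let $L>0$ be a $\nu$-Hölder constant of $\mathcal F$ on $\mathcal K_D$. Define

$$\omega(r)=\sup\Big\{\Big\langle\frac b{\|b\|},v-u^*\Big\rangle:\ v\in\mathcal K_D,\ \operatorname{res}(v)\le r\Big\}\in[0,9D],\tag{11}$$

with $\omega=0$ if $b=0$. The error bound mentioned in the introduction is the following condition.

**(B5)** There are $q\ge1$ and $\kappa>0$ such that $\operatorname{dist}(v,S)\le\kappa\operatorname{res}(v)^{1/q}$ whenever $v\in\mathcal K_D$ and $\operatorname{res}(v)\le1$.

**Lemma 9.** *Assume (B1)–(B3). If (B4) holds, then $\omega(r)\to0$ as $r\to0$. If (B5) holds, then $\omega(r)\le\kappa r^{1/q}$ for $r\le1$.*

**Proof.** By (2), $\langle b,u-u^*\rangle\le0$ for $u\in S$. Thus $\langle b,v-u^*\rangle\le\|b\|\operatorname{dist}(v,S)$, which proves the second assertion.

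For the first, by weak compactness it suffices to show that $\hat u\in S$ whenever $x_k\in\mathcal K_D$, $\operatorname{res}(x_k)\to0$ and $x_k\rightharpoonup\hat u$. Such a sequence satisfies $\liminf_k\langle\mathcal F(x_k),y-x_k\rangle\ge0$ for every $y\in\mathcal K$.

Suppose that $\langle\mathcal F(\hat u),y-\hat u\rangle<0$ for some $y\in\mathcal K$. For $\lambda\in(0,1)$, put $z=\hat u+\lambda(y-\hat u)$. By (B4),

$$\liminf_k\langle\mathcal F(x_k),z-x_k\rangle\ge\langle\mathcal F(\hat u),z-y\rangle>0.$$

By (B2), $\langle\mathcal F(z),z-x_k\rangle\ge0$ for large $k$, and so $\langle\mathcal F(z),y-\hat u\rangle\ge0$. Letting $\lambda\to0$ gives a contradiction. □

Suppose that iteration $n$ uses $\delta_n$-evaluations. Put

$$\theta_n=\frac{200\,\delta_n}{r_n},\qquad\sigma_n=\min\Big\{\zeta_0,\frac1{2(4L)^{1/\nu}}\Big\}r_n^{1/\nu},\qquad t_n=\max\Big\{2,\Big(\frac{4D}{\sigma_n}\Big)^{1/J}\Big\}.$$

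Our condition on the errors is

$$4\theta_n^2\le\alpha\gamma_n\qquad\text{and}\qquad100\,J\,t_n\theta_n\le1.\tag{12}$$

**Theorem 1.** *Assume (B1)–(B3). Write $e_n=\|u_n-u^*\|$ and $\tau_n=\alpha\gamma_n/2$.*

(i) *If (12) holds for all $n<N$, then the first $N$ iterations of Algorithm 1 are well defined and finite. For $n<N$ we have $e_{n+1}\le D$, $\operatorname{res}(v_n)\le2r_n$, and*

$$e_{n+1}^2+\frac{1-\gamma_n}{36}d_n^2\le(1-\tau_n)e_n^2+\tau_nA_n,\tag{13}$$

*where*

$$A_n=2D\,\omega(2r_n)+8D\zeta_0r_n+101D^2\gamma_n.$$

(ii) *Suppose that (12) holds for all $n$, that $r_n\to0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and that (B4) or (B5) holds. Then $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ converge strongly to $u^*$.*

**Proof.** We argue by induction, maintaining $e_n\le D$ and $\zeta\ge\sigma_n/r_n$. Both hold initially, and $\sigma_n/r_n$ is nonincreasing in $n$.

*Termination of Step 1.* A run of radius $s\le8D$ has $m\le J$ and $t\le t_n$, so Lemma 8 applies to it. If it returns a vector, then (8) with $u=u^*$ gives $s/3\le(1+\theta_n)e_n$. Hence

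$$s\le4e_n\le4D.\tag{14}$$

The first radius is $4\zeta r_n\le4D$, and the radii double. Thus all radii are at most $8D$, a signal occurs after finitely many runs, and all evaluations take place in $\mathcal K_D$.

By Lemma 7(i), rejection requires $L(\zeta r_n)^\nu>r_n/4$. The halved value of $\zeta$ therefore still satisfies $\zeta\ge\sigma_n/r_n$, and only finitely many rejections occur. On acceptance,

$$v_n\in\mathcal K_D,\qquad\operatorname{res}(v_n)\le2r_n,\qquad\|v_n-u_n\|\le2d_n+4\zeta_0r_n,\qquad d_n\le4e_n.\tag{15}$$

*Boundedness.* By (8),

$$\|w_n-u^*\|^2\le e_n^2-\frac{d_n^2}9+\frac23\theta_nd_ne_n\le(1+2\theta_n^2)e_n^2-\frac{d_n^2}{18}.\tag{16}$$

This also holds when $d_n=0$. We have $2\theta_n^2\le\tau_n$ and $\gamma_n\|b\|\le\tau_nD$, so

$$e_{n+1}\le(1-\alpha\gamma_n+\theta_n^2)e_n+\gamma_n\|b\|\le(1-\tau_n)e_n+\tau_nD\le D.$$

*The recursion.* Write $u_{n+1}-u^*=X+\gamma_nb$, where

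$$X=(1-\gamma_n)(w_n-u^*)+\gamma_n\big(f(u_n)-f(u^*)\big).$$

Convexity of the squared norm and (16) give

$$\|X\|^2\le(1-\tau_n)e_n^2-\frac{1-\gamma_n}{18}d_n^2.$$

By (15), $\|w_n-v_n\|\le\frac73d_n+4\zeta_0r_n$. Using (11) at $v_n$, we obtain

$$2\gamma_n\langle b,X\rangle\le2\tau_nD\big(\omega(2r_n)+4\zeta_0r_n\big)+(1-\gamma_n)\tfrac{14}3\tau_nDd_n+2\gamma_n\tau_nD^2.$$

Moreover,

$$\tfrac{14}3\tau_nDd_n\le\frac{d_n^2}{36}+196\tau_n^2D^2,\qquad\gamma_n^2\|b\|^2\le\tau_n^2D^2,\qquad\tau_n\le\frac{\gamma_n}2.$$

Substituting these bounds into the expansion of $\|X+\gamma_nb\|^2$ proves (13).

Under the hypotheses of (ii), Lemma 9 gives $A_n\to0$, and Lemma 3 gives $e_n\to0$. By (15), $d_n\to0$, so $v_n$ and $w_n$ have the same limit as $u_n$. □

For exact evaluations, (12) holds with any choice of parameters. Theorem 1(ii) then gives the conclusion of [1, Theorem 1] under the hypotheses of that paper. We next consider errors that do not tend to zero.

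**Corollary 1.** *Assume (B1)–(B3), and let all evaluations be $\delta$-evaluations. There is a constant $C$, independent of $\delta$ and $r$, such that the following holds for all sufficiently small $\delta>0$. Suppose that either*

(a) *$J$ is fixed and $C\delta^{\nu J/(\nu J+1)}\le r\le1$, or*

(b) *$J=\lceil\log(1/\delta)\rceil$ and $C\delta\log(1/\delta)\le r\le1$.*

*Run Algorithm 1 with $r_n=r$ and $\gamma_n=\gamma:=(400\delta/r)^2/\alpha$. Then $\operatorname{res}(v_n)\le2r$ for all $n$, and*

$$\|u_n-u^*\|\le C\Big(\frac\delta r+\sqrt{\omega(2r)+r}\Big)\qquad\text{for all } n\ge\frac2{\alpha\gamma}\log\frac1\gamma.\tag{17}$$

**Proof.** For small $\delta$ we have $\gamma<1$, and the first condition in (12) holds with equality. In case (a), $t_n=O(r^{-1/(\nu J)})$. In case (b), $t_n=O(1)$ because $r\ge\delta$. In both cases the second condition holds for large $C$.

The number $A_n=A$ does not depend on $n$, so (13) gives $e_n^2\le(1-\alpha\gamma/2)^nD^2+A$. In the stated range of $n$ this is at most $\gamma D^2+A$, which proves (17). □

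For $\nu=J=1$, case (a) reaches the residual level $\sqrt\delta$ described in the introduction. The exponent tends to $1$ as $J$ grows, whatever the value of $\nu$.

Case (b) is optimal up to the logarithm. Indeed, the constant operators $\pm\delta$ on $[-1,1]$ can both be reported as $0$, and every point has residual $\delta$ for at least one of them.

To count evaluations, call the sequence of runs leading to one signal a *pass*. By Lemma 8, a pass with last radius $s$ uses at most

$$(51J)^{2J}\Big(\frac s{\zeta r_n}\Big)^2\tag{18}$$

evaluations. Up to iteration $n$ there are at most $\log_2(\zeta_0r_n/\sigma_n)$ rejected passes. The cost of reaching (17) is therefore polynomial in $1/\delta$ in case (a), and $\delta^{-O(\log\log(1/\delta))}$ in case (b).

Under (B5), a fixed depth suffices for the optimal accuracy in norm.

**Theorem 2.** *Assume (B1)–(B3) and (B5), and let all evaluations be $\delta$-evaluations. Run Algorithm 1 with a fixed integer $J>2q/\nu$ and*

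$$\gamma_n=\frac4{\alpha n+8},\qquad r_n=\gamma_n^{\,q}.$$

*Stop at the least $N$ with $\sqrt\alpha\,\gamma_N^{\,q+1/2}<400\delta$. Then, for $0<\delta\le\bar\delta$,*

$$\|u_n-u^*\|\le\frac C{\sqrt{n+1}}\quad(0\le n\le N),\qquad\|u_N-u^*\|\le C\,\delta^{1/(2q+1)}.\tag{19}$$

*Moreover, $N\le C\delta^{-2/(2q+1)}$, and the number of evaluations is at most $CN^{2q/\nu-1}\log N$. The logarithm can be omitted if $\nu=1$. The positive constants $C$ and $\bar\delta$ depend only on $D,L,\nu,\kappa,q,\rho,\zeta_0$ and $J$.*

**Proof.** Let $n<N$. The stopping rule gives the first condition in (12), and also $\gamma_n\ge\delta^{1/(q+1/2)}$. Hence

$$t_n\theta_n=O\big(\delta\,\gamma_n^{-q-q/(\nu J)}\big)=O(\delta^{c}),\qquad c=1-\frac{q+q/(\nu J)}{q+1/2}>0.$$

So the second condition holds for all $n<N$ when $\delta$ is small.

By Lemma 9, $A_n\le M\gamma_n$ with $M=4D\kappa+8D\zeta_0+101D^2$. We claim that $e_n^2\le2M\gamma_n$ for $n\le N$. This holds for $n=0$. If it holds for some $n<N$, then (13) gives

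$$e_{n+1}^2\le2M\gamma_n\Big(1-\frac{\alpha}{\alpha n+8}\Big)\le2M\gamma_{n+1}.$$

The claim and the definition of $N$ prove (19) and the bound on $N$.

By (14) and (18), a rejected pass in iteration $n$ costs

$$O(1+e_n^2/\sigma_n^2)=O(N^{2q/\nu-1})$$

evaluations. There are $O(\log N)$ such passes, and $O(1)$ if $\nu=1$.

The accepted pass in iteration $n$ costs $O(1+d_n^2/\sigma_n^2)$. For $k\ge1$, sum (13) over the indices $n<N$ with $k\le n<2k$. Since $\gamma_n\le1/2$,

$$\sum_nd_n^2\le72\Big(e_k^2+\sum_n\tau_nA_n\Big)=O(1/k).$$

On this block $\sigma_n^{-2}=O(k^{2q/\nu})$, so its accepted passes cost $O(k^{2q/\nu-1})$. Iteration $0$ costs $O(1)$. Summing over $k=1,2,4,\dots$ below $N$ completes the proof. □

## 4. Examples and Optimality

A *finite method* chooses evaluation points in $\mathcal K$ adaptively, possibly at random, and returns a point $\hat u$. It must stop almost surely after finitely many $\delta$-evaluations on each problem under consideration. No bound is imposed on their number. It may know $\mathcal K$, $f$, $\delta$ and all constants in the hypotheses.

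**Theorem 3.** *Let $q\ge1$, $0<\delta\le1$ and $\mathcal E=\mathbb R\times\ell^2\times\ell^2$. For each case below there is a family of problems (1) with a common set $\mathcal K$ and a common constant map $f$. Each problem satisfies (B1), has an operator that is Lipschitz with an absolute constant, satisfies (B5) on all of $\mathcal K$ with $\kappa=2$, and has $\|u^*\|\le1$ and $\|b\|\le1$.*

(i) *The operators are gradients of convex functions and satisfy (B4), and $p=2q+1$.*

(ii) *The operators satisfy (4), and $p=4q-1$. Conditions (B2) and (B4) are not required in this case.*

*In either case, for every finite method there are a problem in the family and a choice of $\delta$-evaluations such that*

$$\|\hat u-u^*\|\ge\tfrac14\,\delta^{1/p}$$

*with probability at least $1/2$.*

**Proof.** We hide one coordinate from the method, in the manner of the resisting oracles of [26]. Put $\varepsilon=(\delta/2)^{1/p}$ and $h=\varepsilon^2$, and let

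$$\mathcal K=\{(s,x,y):0\le s\le h,\ x_i\ge0\ \ \forall i\ge1\},\qquad f\equiv(1,0,0).$$

Let $\mathbf e_1,\mathbf e_2,\dots$ be the unit vectors of $\ell^2$, and set $\mathbf e_0=0$ and $x_0=0$. For $j\ge0$ and $z=(s,x,y)\in\mathcal K$, define

$$\varphi_j=\max\{s-\varepsilon x_j,0\}\in[0,h],\qquad\mathcal F_j(z)=\big(\beta^2\varphi_j,\ -\varepsilon\beta^2\varphi_j\mathbf e_j,\ \Phi(y,\beta\varphi_j)\big).$$

The two families differ in the choice of $\beta\in(0,1]$ and $\Phi$.

**Example 1 (case (i)).** Take $\beta^2=h^{q-1}$ and $\Phi(y,\lambda)=y$. Then $\mathcal F_j$ is the gradient of the convex function $\frac12\beta^2\varphi_j^2+\frac12\|y\|^2$. It is $2$-Lipschitz and sequentially weakly continuous.

**Example 2 (case (ii)).** Take $\beta=h^{q-1}$, and let $R$ be the map of Lemma 5. Put $\Psi(y)=R(y)-y$ on the unit ball and $\Psi(y)=0$ outside it. Then $\Psi$ is Lipschitz, say with constant $L_0$, and $\|\Psi\|\le2$. Define

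$$\Phi(y,\lambda)=y+\lambda\Psi(y/\lambda)\quad(\lambda>0),\qquad\Phi(y,0)=y.$$

This map is $(1+L_0)$-Lipschitz in $y$. For $0<\lambda<\lambda'$, the difference $\Phi(y,\lambda')-\Phi(y,\lambda)$ vanishes if $\|y\|\ge\lambda'$. Otherwise its norm is at most

$$2(\lambda'-\lambda)+\lambda L_0\|y\|\Big(\frac1\lambda-\frac1{\lambda'}\Big)\le(2+L_0)(\lambda'-\lambda).$$

The last bound extends to $\lambda=0$. Thus $\mathcal F_j$ has an absolute Lipschitz constant. By construction,

$$\|\Phi(y,\lambda)\|=\max\{\|y\|,\lambda\},\qquad\langle\Phi(y,\lambda),y\rangle\ge-\lambda^2.\tag{20}$$

*The solutions and the error bound.* Vectors of $N_{\mathcal K}(z)$ have zero third component. If $\varphi_j>0$, then $s>0$, and their first component is nonnegative. In both examples, therefore,

$$\operatorname{res}(z)\ge\max\{\beta^2\varphi_j,\|\Phi(y,\beta\varphi_j)\|\}\ge\max\{\varphi_j^{\,q},\|y\|\}.$$

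Since $\mathcal F_j$ vanishes when $\varphi_j=0$ and $y=0$, the solution set is

$$S_j=\{(s,x,0)\in\mathcal K:s\le\varepsilon x_j\}.$$

The point $(s-\varphi_j,x,0)$ belongs to $S_j$. Hence, if $\operatorname{res}(z)\le1$,

$$\operatorname{dist}(z,S_j)\le\varphi_j+\|y\|\le2\operatorname{res}(z)^{1/q}.$$

In Example 2, for $z'\in S_j$, (20) gives

$$\langle\mathcal F_j(z),z-z'\rangle\ge\beta^2\varphi_j^2+\langle\Phi(y,\beta\varphi_j),y\rangle\ge0,$$

which is (4).

Since $0\in S_j$, we have $\|u^*\|\le1$ and $\|b\|\le1$. For $j\ge1$, the point $u^*$ is found by minimizing $(1-s)^2+s^2/\varepsilon^2$ over $0\le s\le h$. Its coordinates satisfy

$$s^*=\frac{\varepsilon^2}{1+\varepsilon^2},\qquad x_j^*=\frac\varepsilon{1+\varepsilon^2}\ge\frac\varepsilon2.\tag{21}$$

*The choice of errors.* In both examples $\varepsilon\beta^2h=\varepsilon^p=\delta/2$. For fixed $z\in\mathcal K$ we have $x_j\to0$, so

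$$\lim_{j\to\infty}\|\mathcal F_j(z)-\mathcal F_0(z)\|=\varepsilon\beta^2s\le\delta/2.\tag{22}$$

Run the method with exact values of $\mathcal F_0$, and write its output as $(\hat s,\hat x,\hat y)$. Let $\Omega_j$ be the event that $|\hat x_j|\le\varepsilon/6$ and that $\|\mathcal F_j(z)-\mathcal F_0(z)\|\le\delta$ at every queried point. Almost surely there are finitely many queries, so by (22) the event $\Omega_j$ occurs for all large $j$. We can therefore fix $j\ge1$ for which $\Omega_j$ has probability at least $1/2$.

For the operator $\mathcal F_j$, answer a query $z$ by $\mathcal F_0(z)$ whenever this is a $\delta$-evaluation, and by $\mathcal F_j(z)$ otherwise. With the same random choices, the two runs coincide on $\Omega_j$. On this event, (21) and $p\ge3$ give

$$\|\hat u-u^*\|\ge\varepsilon/3\ge\tfrac14\delta^{1/p}.\qquad\square$$

With $u_0=0$ and $\zeta_0=1$, every problem in Example 1 satisfies the hypotheses of Theorem 2 with $D=L=\kappa=2$. The order in (19) is therefore optimal. For $q>1$, Example 2 shows that it cannot be derived from (4), Lipschitz continuity and the error bound alone. For instance, when $q=2$, Algorithm 1 attains $\delta^{1/5}$ on pseudomonotone problems, while no finite method can guarantee an order better than $\delta^{1/7}$ under (4).

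## 5. Conclusions

Algorithm 1 extends the strong convergence result of [1] to inexact operator values. For pseudomonotone, Hölder continuous operators with a Hölder error bound, it attains at polynomial cost the best worst-case order of accuracy that a finite method can attain in infinite dimensions, even on monotone problems. The gain comes from applying pseudomonotonicity on small balls as well as at the solutions.

The results are theoretical. An iteration costs more than an iteration of (3), the constants are large, and we report no numerical experiments. We have not determined the best accuracy of scheme (3) itself on pseudomonotone problems with errors. It also remains to decide whether a residual $O(\delta)$ can be reached at polynomial cost independently of the dimension.
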